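# Nonparametric identification of local and interference effects in the presence of unmeasured spatial confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unmeasured spatial confounding and interference can imitate one another. Existing methods separate them through parametric models, instruments, proxies, or a confounder that is assumed to be recoverable. We show that none of these is needed. In our setting, exposures are driven by a confounding field and an independent spatial field. Each outcome is monotone in a confounding index, and may depend on all exposures in an unknown, nonlinear way. For almost every spatial law of the confounder, the effects of a continuous exposure are identified up to one explicit alternative, which is eliminated by knowing the direction of confounding at a single unit. The effects of a binary treatment are point identified under direct confounding. Both results hold for blocks as small as pairs. For a continuous exposure under direct confounding, one realization on a lattice suffices. Gaussian fields lie in the exceptional set, where identification can fail.

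## 1 Introduction

Emissions from a power plant affect health where the plant operates and in the counties downwind. Emissions and health also depend on spatial factors that are rarely measured in full. An association between one county's emissions and another's mortality therefore has two explanations, interference and spatial confounding, with very different implications for regulation.

Papadogeorgou and Samanta (2023) introduced causal diagrams for this problem and showed that each phenomenon can be mistaken for the other. To separate them, they adopted a linear Gaussian model with a known exposure mapping, and studied its identifiability on a ring. They left open general dependence structures, nonlinear models, unknown interference, and inherently dependent outcomes. Behind these problems lies one question: can confounding and interference be told apart without the parametric model?

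For a random confounding field, the identification results of Schnell and Papadogeorgou (2020), Guan et al. (2023) and Tang et al. (2026) concern linear Gaussian models without interference. Nonparametric results take the confounder to be a function of location (Gilbert et al., 2021), or assume that a substitute for it can be computed from the exposures and covariates (Khot et al., 2025). Other approaches allow interference but need instruments (Giffin et al., 2021) or proxies (Egami and Tchetgen Tchetgen, 2024; Faruque et al., 2026).

The closest mathematical precedents come from source separation. In linear non-Gaussian models, a confounded effect is identified up to an exchange of two latent variables (Hoyer et al., 2008), and a sign restriction removes the ambiguity (Lewbel et al., 2024). Nonlinear independent component analysis recovers temporally or spatially dependent sources from cross-derivatives of their log density (Hyvärinen and Morioka, 2017; Hälvä et al., 2021, 2024). There, the observation at a site depends on the sources at that site only, which rules out interference and confounding by neighbors.

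We obtain the following results. (a) For binary treatments under direct confounding, all local and interference effects are generically identified, with no exposure mapping. (b) For continuous exposures, even with confounding by neighbors, generically at most two causal explanations fit the data, and we describe both. (c) Outcome errors may have unknown distribution and unknown spatial dependence, provided a separation condition holds. (d) Under direct confounding, result (b) extends to one infinite network, and posterior consistency follows. (e) Neither the genericity nor the second explanation can be removed.

## 2 Causal diagrams and estimands under unrestricted interference

### 2.1 A model on potential outcomes

Consider $n\ge2$ units with exposures $Z=(Z_1,\dots,Z_n)$, potential outcomes $Y_i(z)$ and observed outcomes $Y_i=Y_i(Z)$. Three vectors are unobserved: the confounder $U$, the inherent variation $V$ of the exposure, and the outcome error $\epsilon$. They are mutually independent, but each may be dependent across units. We write the diagram of Papadogeorgou and Samanta (2023) as

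$$
Z_i=g_i(U_i,V_i),\qquad W=h(U),\qquad Y_i(z)=f_i(z,W_i)+\epsilon_i. \tag{1}
$$

The index $W_i$ collects the influence of the confounder on unit $i$. Confounding is *direct* if $W=U$, and a general $h$ allows *indirect* confounding by other units. All functions and distributions are unknown and may differ between units. Since $f_i$ depends on the whole vector $z$, interference is unrestricted. Throughout, "smooth" means three times continuously differentiable.

**Assumption 1 (Outcome).** $U$ has a positive smooth density on $\mathbb R^n$, and $h$ is a smooth diffeomorphism of $\mathbb R^n$. Each $f_i$ is smooth with $\partial_wf_i>0$. The endpoints of the interval $f_i(z,\mathbb R)$, possibly infinite, are continuous in $z$.

The linear model of Papadogeorgou and Samanta (2023) has $f_i(z,w)=\beta_Zz_i+\beta_{\bar Z}\bar z_i+w$ and $h_i(u)=u_i+\beta_{\bar U}\bar u_i$, where bars denote neighborhood averages. Monotonicity in a scalar index is the rank invariance of Chernozhukov and Hansen (2005). Some such restriction is unavoidable. If $Y_i(z)$ could be any function of $(z,U)$, conditional quantile transforms would reproduce every observed law without confounding.

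**Assumption 2 (Exposure).** One of the following holds.

- *Binary case.* $Z\in\{0,1\}^n$, and $p(z\mid u)=P(Z=z\mid U=u)$ is positive and smooth in $u$. No propensity $P(Z_i=1\mid U_i=u_i)$ equals $1/2$ on a whole interval.
- *Continuous case.* $V$ has a positive smooth density on $\mathbb R^n$. Each $g_i$ is smooth, $\partial_vg_i>0$, and $g_i(u,\cdot)$ maps $\mathbb R$ onto $\mathbb R$.

Let $S_i=f_i(Z,W_i)$ be the outcome without its error.

**Assumption 3 (Errors).** One of the following holds.

- (a) $\epsilon=0$.
- (b) The errors are independent across units. For no unit $i$ and no $\zeta\in\mathbb C$ is $\mathbb E[e^{\zeta S_i}\mid Z,S_{-i}]$ almost surely zero.
- (c) The errors have arbitrary dependence. For no complex vector $c$ is $\mathbb E[e^{c\cdot S}\mid Z]$ almost surely zero.

In (b) and (c), the errors have mean zero, and $\mathbb E[e^{\lambda S_i^2}\mid Z]<\infty$ almost surely for all $\lambda$ and $i$.

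Conditions (b) and (c) follow Gassiat et al. (2022). They ensure that no part of $S$ can be relabeled as error. Examples are given in Supplement A.

### 2.2 Local and interference effects

The *causal law* of a model is the joint law of $Z$ and the process $\{f_i(z,W_i)\}_{i,z}$. Whenever the expectations exist, it determines every $\mathbb E[Y_i(z)]$. It therefore determines all local effects, interference effects and effects of shift interventions.

A *rival* of the true model is any model of the form (1) that has the same law of $(Z,Y)$ and satisfies the same cases of Assumptions 1–3. We mark its components with tildes.

### 2.3 Generic spatial dependence in the confounder

Fix any positive smooth density $p_0$ and any connected graph on the units, with edge set $\mathcal E$. Let $U$ have density

$$
p_\theta(u)\propto p_0(u)e^{\Theta(u)},\qquad \Theta(u)=\sum_{\{k,l\}\in\mathcal E}\theta(u_k,u_l),\qquad \theta=\sum_{r\ge1}\xi_r\varphi_r. \tag{2}
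$$

Here the $\varphi_r(s,t)$ enumerate the functions $(\tanh s+\tanh t)^a(\tanh s\tanh t)^b$ for integers $a,b\ge0$. The $\xi_r$ are independent and have Lebesgue densities, and $\sum_r|\xi_r|\,\|\varphi_r\|_{C^3}<\infty$ almost surely.

"Almost every $\theta$" refers to any such law. For instance, $\theta$ can be a Gaussian process, or it can be uniformly as small as we like. Every confounder law is thus arbitrarily close to one covered by our results. Rivals need not satisfy (2), and the analyst need not know the graph.

## 3 Identifiability of estimands with paired and blocked spatial data

### 3.1 Binary treatments

**Theorem 1.** Fix $p_0$, the graph, and a binary treatment mechanism $p(z\mid u)$. For almost every $\theta$, the following holds for all $f$ and $\epsilon$. If the model with $U\sim p_\theta$ and direct confounding satisfies Assumptions 1–3, then every rival with direct confounding has the same causal law.

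The proof is in Supplement B. The identifying information lies in the dependence between outcomes. Causal effects act on the $W_i$ through increasing transformations, so they can change the marginal law of each $S_i$ freely but cannot change the copula of $S$. Conditioning on $Z=z$ reweights the confounder, and this does change the copula. The theorem shows that these changes determine all of the confounding bias.

### 3.2 Continuous exposures

With a continuous exposure, $U$ and $V$ enter $Z$ symmetrically, and one might mistake $V$ for the confounder. Let $U_i^*(z)$ be the solution $u$ of $g_i(u,V_i)=z_i$, when it exists and is unique. The *mirror law* is the joint law of $Z$ and

$$
\{f_i(z,h_i(U^*(z)))\}_{i,z}.
$$

It describes interventions that hold $V$ fixed in place of $U$. Also let $\kappa_i=(\partial h_i/\partial u_i)(\partial_ug_i)$, whose sign is the direction of local confounding at unit $i$.

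**Theorem 2.** Fix $p_0$, the graph, $h$, $g$ and the law of $V$, in the continuous case. For almost every $\theta$, the following holds for all $f$ and $\epsilon$. If the model with $U\sim p_\theta$ satisfies Assumptions 1–3, then the causal law of every rival is either the true causal law or the mirror law.

If a rival's causal law is not the true one, then no $\partial_ug_i$ vanishes anywhere, and the two models can be coupled so that for every $i$:

1. $\tilde U_i$ is a strictly monotone function of $V_i$, and $\tilde V_i$ is a strictly monotone function of $U_i$;
2. $\tilde\kappa_i$ is a negative multiple of $\kappa_i$ at every point.

**Corollary 1.** In Theorem 2, the causal law is point identified in each of these situations:

- (a) For one unit, $\kappa_i$ is known to be everywhere positive, or known to be everywhere negative.
- (b) For one pair of units, $(U_i,U_j)$ is known to have a larger absolute Kendall correlation than $(V_i,V_j)$.
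- (c) In the true model some $\partial_ug_i$ vanishes somewhere, as it does when the exposure does not depend on $U$.

If the true confounding is direct, two features are identified without any of these conditions. They are the set of other units whose exposures affect $Y_i$, and the effect of changing those exposures while $Z_i$ keeps its observed value.

The proofs are in Supplement C. We make three remarks.

(a) Condition (b) of the corollary is a nonparametric counterpart of the usual requirement that the confounder be more spatially dependent than the exposure. Here it only selects between two candidates.

(b) The proof is a dimension count. On a grid of $M^3$ points, a rival must satisfy $M^3$ equations. The missing arrows in the diagram leave it only $O(M^2)$ numbers with which to do so. Unless the rival preserves or exchanges $U$ and $V$, the function $\theta$ moves these equations independently. The measure-theoretic step is a standard transversality argument, as in Sauer et al. (1991).

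(c) The exceptional set of $\theta$ does not depend on $f$. No genericity is required of the causal effects, which may be zero, linear, or arbitrarily dense.

### 3.3 Failures of identifiability

**Proposition 1.** Let $\epsilon=0$.

- (a) *Gaussian fields are exceptional.* Let $Z=U+V$ and $Y(z)=U$, with $U\sim N(0,\Sigma_U)$ and $V\sim N(0,\Sigma_V)$, so that all effects are zero. If $\Sigma_U(\Sigma_U+\Sigma_V)^{-1}$ is not diagonal, there is a continuum of rivals with direct, positive confounding and nonzero interference.
- (b) *Spatial dependence is needed.* In the binary case with direct confounding, suppose that the pairs $(U_i,V_i)$ are independent and $P(Z_i=1)\ne1/2$ for all $i$. Then there is an unconfounded rival.
- (c) *The mirror law occurs.* If $Z=U+V$ and $Y(z)=\mu(z)+CU$ with $C$ invertible, then $\tilde Y(z)=\mu(z)+Cz-CV$ defines a rival.

The proof is in Supplement E. In (c), the off-diagonal entries of $C$ turn from indirect confounding into interference. By Theorem 2, an exchange of $U$ and $V$ is generically the only way in which the two can be confused.

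## 4 Identifiability and Bayesian inference on one spatial network

Let the units be the sites of $\mathbb Z^d$. A field $X$ is a *smooth Markov field* if there are smooth potentials $\Psi_B(x_B)$, indexed by sets $B$ of bounded diameter, with the following property. For every finite $\Lambda$, the conditional density of $X_\Lambda$ given the other sites is proportional to $\exp\sum_{B\cap\Lambda\ne\emptyset}\Psi_B$.

A *lattice model* is a model (1) with continuous exposure and direct confounding, in which $U$ and $V$ are smooth Markov fields and each $f_i$ involves only exposures within a fixed distance of $i$. The conditions on $f$, $g$ and $\epsilon$ are those of Assumptions 1–3, with finitely supported $c$ in Assumption 3(c). All ranges are unknown and may differ between models.

**Theorem 3.** Fix $g$, the potentials of $V$, and baseline potentials for $U$. Add $\theta$ to the latter on every nearest-neighbor edge. For almost every $\theta$, the conclusions of Theorem 2 and Corollary 1 hold for every lattice model with these components and every rival lattice model.

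If $(Z,Y)$ is stationary and ergodic, one realization determines its law almost surely. The argument of Doob (1949) then gives consistency.

**Corollary 2.** Suppose the data are independent blocks as in Theorem 1 or 2, or growing boxes exhausting one stationary ergodic lattice as in Theorem 3. Place a prior on a measurably parametrized, standard Borel family of such models that satisfy the same case of Assumption 3. In the continuous case, impose condition (a) or (b) of Corollary 1 on the family. Let $\theta$ be drawn as in Section 2.3, independently of the components fixed in the theorem.

Then, for almost every model under the prior, the posterior of any measurable real functional of the causal law converges almost surely to a point mass at its true value.

Both results are proved in Supplement D.

## 5 Discussion

Under rank invariance, spatial dependence generically carries enough information to separate unmeasured confounding from unrestricted interference. This has a practical implication for Bayesian analyses. With Gaussian fields, conclusions about interference can rest entirely on the assumed covariance and exposure mapping, by Proposition 1(a). With a flexible prior on the confounder's edge potential, the effects are identified with prior probability one in a model that assumes neither.

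Several limitations remain. The confounder has one coordinate per unit, and errors are additive. Theorems 1 and 3 require direct confounding. The results hold for almost every $\theta$ and do not provide a test for a given one. Finally, we prove consistency but no rate, and estimation should be expected to be difficult when the latent fields are nearly Gaussian.

## References

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73.

Doob, J. L. (1949). Application of the theory of martingales. In *Le calcul des probabilités et ses applications*. CNRS.

Egami, N. and Tchetgen Tchetgen, E. J. (2024). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. *J. R. Stat. Soc. B* 86.

Faruque, O., Ravi, P. R. and Wang, J. (2026). Spatiotemporal proximal causal inference under hidden confounding and interference. arXiv:2608.01352.

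Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.

Giffin, A., Reich, B. J., Yang, S. and Rappold, A. G. (2021). Instrumental variables, spatial confounding and interference. arXiv:2103.00304.

Gilbert, B., Datta, A., Casey, J. A. and Ogburn, E. L. (2021). A causal inference framework for spatial confounding. arXiv:2112.14946.

Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. *Biometrika* 110.

Hälvä, H., Le Corff, S., Lehéricy, L., So, J., Zhu, Y., Gassiat, É. and Hyvärinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*.

Hälvä, H., So, J., Turner, R. E. and Hyvärinen, A. (2024). Identifiable feature learning for spatial data with nonlinear ICA. *AISTATS*.

Hoyer, P. O., Shimizu, S., Kerminen, A. J. and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.* 49.

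Hyvärinen, A. and Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. *AISTATS*.

Khot, A., Oprescu, M., Schröder, M., Kagawa, A. and Luo, X. (2025). Spatial deconfounder: interference-aware deconfounding for spatial causal inference. arXiv:2510.08762.

Lewbel, A., Schennach, S. M. and Zhang, L. (2024). Identification of a triangular two equation system without instruments. *J. Bus. Econom. Statist.* 42.

Papadogeorgou, G. and Samanta, S. (2023). Spatial causal inference in the presence of unmeasured confounding and interference. arXiv:2303.08218.

Sauer, T., Yorke, J. A. and Casdagli, M. (1991). Embedology. *J. Stat. Phys.* 65.

Schnell, P. M. and Papadogeorgou, G. (2020). Mitigating unobserved spatial confounding when estimating the effect of supermarket access on cardiovascular disease deaths. *Ann. Appl. Stat.* 14.

Tang, T., Li, X. and Li, B. (2026). Identifiability of treatment effects with unobserved spatially varying confounders. arXiv:2602.23291.

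---

# Supplementary Materials

## Supplement A. Preliminary results

### A.1 Overdetermined systems

We use the following *interpolation property*. Take finitely many points $(s,t)$ with $s\ne t$ that are distinct as unordered pairs. Any prescribed values and gradients at these points are attained by a finite linear combination of the $\varphi_r$. Indeed, $(s,t)\mapsto(\tanh s+\tanh t,\tanh s\tanh t)$ is an injective local diffeomorphism on $\{s<t\}$, and polynomials can match values and gradients at distinct points.

Identify $\theta$ with its coefficients, in the Banach space $\mathcal B$ with norm $\sum_r|\xi_r|\,\|\varphi_r\|_{C^3}$.

**Lemma 1.** Let $N>p$. Let $E:\mathcal B\times\mathbb R^p\to\mathbb R^N$ be continuous, with continuous partial derivatives in $y\in\mathbb R^p$ and in each $\xi_r$. Call a solution of $E(\theta,y)=0$ *regular* if the vectors $\partial E/\partial\xi_r$ span $\mathbb R^N$ there. For almost every $\theta$ there is no regular solution.

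*Proof.* Let $\mathcal S_R$ be the set of solutions $(\theta,y)$ at which the first $R$ of these vectors span $\mathbb R^N$. It is the intersection of a closed set and an open set, hence a countable union of closed sets. Since $\mathbb R^p$ is $\sigma$-compact, its projection to $\mathcal B$ is also such a union and is measurable.

Fix $(\xi_r)_{r>R}$. By the implicit function theorem, the corresponding section of $\mathcal S_R$ is empty or a $C^1$ manifold of dimension $R+p-N<R$. Its projection to $(\xi_1,\dots,\xi_R)$ is therefore Lebesgue null. Apply Fubini's theorem and take the union over $R$. ∎

### A.2 Removing the outcome errors

The next lemma adapts the argument of Gassiat et al. (2022). It holds for finite and lattice models.

**Lemma 2.** Every rival has the same law of $(Z,S)$ as the true model.

*Proof.* Case (a) of Assumption 3 is trivial. For the other cases we first prove a fact in one variable.

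Let $(F_s)$ and $(\tilde F_s)$ be families of entire functions of order at most two, and suppose neither family has a common zero. Let $\chi,\tilde\chi$ be characteristic functions of mean-zero variables, with

$$
F_s(\mathrm i\tau)\chi(\tau)=\tilde F_s(\mathrm i\tau)\tilde\chi(\tau)\qquad\text{for all }s\text{ and all real }\tau.
$$

Suppose that for one $s$, both $F_s$ and $\tilde F_s$ are positive on the real line, with logarithms that are $o(\tau^2)$ at infinity. We claim that $\chi=\tilde\chi$ near zero.

The identity $F_s\tilde F_{s'}=\tilde F_sF_{s'}$ holds on a segment of the imaginary axis, hence everywhere. So $\tilde F_s=RF_s$ for a single meromorphic function $R$. A pole of $R$ would be a common zero of the $F_s$, and a zero of $R$ would be a common zero of the $\tilde F_s$. Thus $F_s$ and $\tilde F_s$ have the same zeros, and Hadamard's factorization theorem gives $R=e^q$ for a polynomial $q$ of degree at most two.

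Near zero, $R(\mathrm i\tau)=\chi(\tau)/\tilde\chi(\tau)$. Hence $R(0)=1$ and $R'(0)=0$, so $R(\zeta)=e^{a\zeta^2}$. Positivity and the growth condition force $a=0$, which proves the claim.

Now let $\chi,\tilde\chi$ be the joint characteristic functions of the errors, and let $\Phi_z(c)=\mathbb E[e^{c\cdot S}\mid Z=z]$ for finitely supported $c$. The tail condition and the inequality $\tau x\le\lambda x^2+\tau^2/(4\lambda)$ show that $\Phi_z$ is entire of order at most two. Together with Jensen's inequality, they give $\log\Phi_z(\tau c)=o(\tau^2)$ for real $c$. Outside one null set of $z$,

$$
\Phi_z(\mathrm ic)\chi(c)=\tilde\Phi_z(\mathrm ic)\tilde\chi(c)\qquad\text{for all real }c. \tag{S.1}
$$

In case (c), fix a real $c$ and apply the claim to $F_z(\zeta)=\Phi_z(\zeta c)$. This gives $\chi(\tau c)=\tilde\chi(\tau c)$ for small $\tau$.

In case (b), fix a unit $k$ with coordinate vector $e_k$, and use

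$$
F_{z,c}(\zeta)=\Phi_z(\zeta e_k+\mathrm ic)\chi(c).
$$

Here $c$ is real, $c_k=0$, and each $c_l$ lies in a neighborhood of zero on which the characteristic functions of $\epsilon_l$ and $\tilde\epsilon_l$ do not vanish. A common zero $\zeta$ would make $\Phi_z(\zeta e_k+\mathrm ic)$ vanish for small $c$, and by analyticity for all $c$ with $c_k=0$. This would give $\mathbb E[e^{\zeta S_k}\mid Z,S_{-k}]=0$, which is excluded. The claim applies, with $c=0$ for the growth condition. So $\epsilon_k$ and $\tilde\epsilon_k$ have the same characteristic function near zero. By independence, again $\chi(\tau c)=\tilde\chi(\tau c)$ for each real $c$ and small $\tau$.

In both cases, (S.1) gives $\Phi_z(\mathrm i\tau c)=\tilde\Phi_z(\mathrm i\tau c)$ for small $\tau$. Analyticity extends this to $\tau=1$. ∎

The following examples satisfy Assumption 3 for every $\theta$. In both, $Z=U+V$ with $V$ Gaussian, and $f_i(z,\cdot)$ is bounded.

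For (b), take direct confounding and a Gaussian baseline under which, given $Z$, every $U_i$ has nonzero partial correlation with some $U_l$. The density of $U_i$ given $(Z,U_{-i})$ is within a constant factor of a normal density of fixed variance. Its mean tends to $+\infty$ as $U_l$ tends to one end of the line. The conditional expectation in (b) then tends to $\exp\{\zeta\sup_wf_i(z,w)\}\ne0$.

For (c), take finite $n$ and $f_i(z,w)=\mu_i(z)+\eta_i(w)$. Up to a nonzero factor, the conditional expectation is the Gaussian convolution of a nonzero integrable function, so it is not identically zero.

### A.3 Comparing a rival with the true model

**Lemma 3.** For every rival there are smooth functions $t_k(z,x_k)$, each an increasing diffeomorphism of $\mathbb R$ in $x_k$, such that

$$
\tilde f_k(z,x_k)=f_k(z,t_k(z,x_k))
$$

and $(\tilde Z,t(\tilde Z,\tilde W))$ has the law of $(Z,W)$. If $t$ does not depend on $z$, the two causal laws coincide.

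*Proof.* Condition on the finitely many exposures that enter $f_k$ or $\tilde f_k$. For almost every value $z$ of these, the support of $S_k$ is the closure of $f_k(z,\mathbb R)$. By Lemma 2, $f_k(z,\mathbb R)=\tilde f_k(z,\mathbb R)$ for almost every $z$. By continuity of the endpoints, this holds for all $z$.

Define $t_k(z,\cdot)=f_k(z,\cdot)^{-1}\circ\tilde f_k(z,\cdot)$. It is smooth by the implicit function theorem, and the equality in law follows from Lemma 2.

From now on we couple the models by setting $Z=\tilde Z$ and $W=t(Z,\tilde W)$. If $t$ is free of $z$, then $\tilde f_k(z,\tilde W_k)=f_k(z,W_k)$ for all $k$ and $z$. ∎

## Supplement B. Identifiability with binary treatments

*Proof of Theorem 1.* By Lemma 3, for all $z$ and $x$,

$$
q_z(x):=\tilde p_U(x)\,\tilde p(z\mid x)=p_\theta(t(z,x))\,p(z\mid t(z,x))\prod_k\partial_xt_k(z,x_k). \tag{S.2}
$$

Suppose that some $t_a$ depends on $z$, and let $b$ be a neighbor of $a$. We derive a contradiction for all $\theta$ outside a null set that does not depend on the rival.

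**Step 1: localization.** There is a box $I=\prod_kI_k$ of open intervals such that:

- (i) For all $k,z,z'$, the functions $t_k(z,\cdot)$ and $t_k(z',\cdot)$ either coincide on $I_k$ or map it to disjoint sets. The latter happens at least once for $k=a$.
- (ii) For $k\ne l$ and all $z,z'$, the sets $t_k(z,I_k)$ and $t_l(z',I_l)$ are disjoint.

To construct it, start near a point at which two of the functions $t_a(z,\cdot)$ differ. By continuity and strict monotonicity, each of the finitely many requirements can be met by passing to a smaller box. Requirements already met are preserved.

Call $z$ and $z'$ equivalent if they give the same $t_a$ on $I_a$ and the same $t_b$ on $I_b$. There are at least two equivalence classes.

**Step 2: each class satisfies the diagram's constraint separately.** Fix $s\in\{0,1\}^{n-1}$. By (1), the rival's probability $\rho_s(x)=\tilde P(Z_{-a}=s\mid\tilde U=x)$ does not depend on $x_a$. For a class $K$, put

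$$
c_K(x)=\sum_{z\in K}\{1(z_{-a}=s)-\rho_s(x)\}\,q_z(x).
$$

Then $\sum_Kc_K=0$. We claim that every $c_K$ vanishes on $I$.

Otherwise, choose an $M\times M$ grid in $(x_a,x_b)$ within $I$, with the other coordinates fixed, on which some $c_K$ is nowhere zero. Substitute (S.2) into $\sum_{K'}c_{K'}=0$ at each grid point, and drop the normalizing constant of $p_\theta$. This gives $M^2$ equations $E(\theta,y)=0$.

The vector $y$ lists the values of $t_k$ and $\partial_xt_k$ on the grid, at most $2^{n+1}nM$ numbers, and the $M$ values of $\rho_s$. With $M=2^{n+1}n+2$, there are fewer unknowns than equations. The map $E$ is determined by $(a,b,s)$ and the fixed components of the true model. The rival enters only through $y$.

This solution is regular. Take a grid point $x$ and $z\in K$, and consider the pair $(t_a(z,x_a),t_b(z,x_b))$. By (i), (ii) and injectivity of each $t_k(z,\cdot)$, this unordered pair occurs as an argument of $\theta$ only for the edge $\{a,b\}$, the grid point $x$ and the class $K$. Perturb $\theta$ by a function that equals one at this pair and zero at all other pairs that occur. The derivative of the equation at $x$ is a positive multiple of $c_K(x)\ne0$, and the other equations have derivative zero.

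Lemma 1, applied to the finitely many choices of $(a,b,s)$, proves the claim. The same argument applies with $a$ and $b$ exchanged.

**Step 3: contradiction.** For $x\in I$ and all $s$ and $K$, we now have

$$
\tilde P(Z_{-a}=s,\,Z\in K\mid x)=\rho_s(x)\,\tilde P(Z\in K\mid x)>0.
$$

Only two vectors satisfy $z_{-a}=s$. Hence there are exactly two classes, and flipping $z_a$ always changes the class. For $z\in K$, this flip multiplies $\tilde p(z\mid x)$ by $\tilde P(Z\notin K\mid x)/\tilde P(Z\in K\mid x)$.

The same holds for flipping $z_b$. Flipping both coordinates therefore leaves $\tilde p(z\mid x)$ unchanged. Thus $\tilde P(Z_a=1\mid x)=1/2$ on $I$, contrary to Assumption 2. So $t$ is free of $z$, and Lemma 3 completes the proof. ∎

## Supplement C. Identifiability with continuous exposures

*Proof of Theorem 2.* Let $v_k(z_k,u_k)$ be the solution $v$ of $g_k(u_k,v)=z_k$. With $u=h^{-1}(w)$, the log density of $(Z,W)$ equals $L_0(z,w)+\Theta(u)$ up to a constant, where

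$$
L_0(z,w)=\log p_0(u)+\log p_V(v(z,u))+\sum_k\log\partial_zv_k(z_k,u_k)+\log|\det Dh^{-1}(w)|.
$$

The function $L_0$ is $C^2$. Let $\tilde L(z,x)$ be the log density of $(Z,\tilde W)$, given by the same formula with the rival's components. By Lemma 3,

$$
\tilde L(z,x)=L_0(z,t(z,x))+\Theta(h^{-1}(t(z,x)))+\sum_k\ell_k(z,x_k)+\text{const}, \tag{S.3}
$$

where $\ell_k=\log\partial_xt_k$.

Regard $u=h^{-1}(t(z,x))$, $\tilde u=\tilde h^{-1}(x)$ and $\tilde v=\tilde v(z,\tilde u)$ as functions of $(z,x)\in\mathbb R^{2n}$. Then $(\tilde u,\tilde v)$ is a second global coordinate system. For fixed $z$, the map $\tilde u\mapsto u$ is a diffeomorphism of $\mathbb R^n$.

Let $D_j$ denote $\partial/\partial z_j$ in the coordinates $(z,x)$. It is a positive multiple of $\partial/\partial\tilde v_j$. Let $X_i$ denote $\partial/\partial\tilde u_i$ in the coordinates $(\tilde u,\tilde v)$. Then

$$
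X_i=\alpha\cdot\nabla_x+\gamma_iD_i,\qquad \alpha=\partial\tilde h/\partial\tilde u_i,\qquad\gamma_i=\partial_u\tilde g_i.
$$

The operator $X_i$ annihilates $\tilde v$, and also $(z_k,\tilde u_k)$ for $k\ne i$. The formula for $\tilde L$ therefore shows that

$$
\alpha,\ \gamma_i\ \text{ and }\ c:=X_i\tilde L\ \text{ depend only on }(z_i,x). \tag{S.4}
$$

**Step 1: the dimension count.** For an edge $e=\{k,l\}$, write $u_e=(u_k,u_l)$. We claim that for almost every $\theta$, every rival satisfies at every point

$$
X_iu_e=0\quad\text{or}\quad D_ju_e=0,\qquad\text{for all }e\text{ and all }i\ne j. \tag{S.5}
$$

Suppose both vectors are nonzero at some point. Since $x\mapsto u$ is a diffeomorphism for fixed $z$, we can move the point slightly so that $u_1,\dots,u_n$ are distinct. For the same reason, there are indices $a,b$ such that $\partial u_e/\partial(x_a,x_b)$ is invertible. Work in a neighborhood on which this matrix is invertible, $X_iu_e\ne0$, and $u_1,\dots,u_n$ take values in disjoint intervals.

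Vary only $(z_j,x_a,x_b)$. Since $D_ju_e\neq0$, we can choose $M$ values of $z_j$ that give distinct values of $u_e$. Next choose $M$ values each of $x_a$ and $x_b$. If these are close enough to the base point, the inverse function theorem shows that $u_e$ takes $M^3$ distinct values on the resulting grid.

Apply $X_i$ to (S.3). Put $w_k=t_k$, $u=h^{-1}(w)$ and $\omega_k=\alpha_k\partial_xt_k+\gamma_i\partial_{z_i}t_k$. At each grid point,

$$
\begin{aligned}
c={}&\gamma_i\,\partial_{z_i}L_0(z,w)+\nabla_wL_0(z,w)\cdot\omega+\sum_k(\alpha_k\partial_x\ell_k+\gamma_i\partial_{z_i}\ell_k)\\
&+\nabla\Theta(u)\cdot Dh^{-1}(w)\,\omega.
\end{aligned} \tag{S.6}
$$

The rival and the grid enter these $M^3$ equations only through the following numbers.

- The vector $z$ takes $M$ values, which gives $nM$ numbers.
- The five quantities $t_k,\partial_xt_k,\partial_{z_i}t_k,\partial_x\ell_k,\partial_{z_i}\ell_k$ depend only on $(z,x_k)$. Over all $k$, they give at most $5nM^2$ numbers.
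- By (S.4), $\alpha,\gamma_i,c$ do not depend on $z_j$. They give $(n+2)M^2$ numbers.

Collect these in a vector $y$ of dimension at most $8nM^2$, and take $M=8n+1$. Then (S.6) is a system $E(\theta,y)=0$ as in Lemma 1. The map $E$ is determined by $(i,j,a,b)$ and the fixed components of the true model.

Our solution is regular. Since $Dh^{-1}(w)\omega=X_iu$, the last term of (S.6) equals

$$
\sum_{e'\in\mathcal E}\nabla\theta(u_{e'})\cdot X_iu_{e'}.
$$

At a given grid point, the unordered pair $u_e$ differs from the pairs arising at all other edges and grid points. Perturb $\theta$ by a function whose gradient is $X_iu_e$ at this pair and zero at the others. The equation at this grid point changes at rate $|X_iu_e|^2>0$, and the others do not change. Lemma 1, applied to finitely many systems, proves (S.5).

**Step 2: $u$ is a function of $\tilde u$ alone or of $\tilde v$ alone.** Fix an edge $e$. At each point, let $I=\{i:X_iu_e\ne0\}$ and $J=\{j:D_ju_e\ne0\}$.

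For fixed $z$, the derivative of $u_e$ in $\tilde u_m$ is $(X_m-\gamma_mD_m)u_e$. These derivatives span $\mathbb R^2$, so $I\cup J$ has at least two elements. If $I$ and $J$ were both nonempty, (S.5) would force $I=J=\{i\}$. Hence exactly one of them is empty.

The sets $\{I=\emptyset\}$ and $\{J=\emptyset\}$ are closed and partition $\mathbb R^{2n}$, so one of them is the whole space. Thus $u_e$ is a function of $\tilde v$ alone or of $\tilde u$ alone. No coordinate $u_k$ is constant, so edges that share a unit are of the same type. Since the graph is connected, all edges are of the same type.

If $u$ is a function of $\tilde u$, then $t(z,x)=h(u)$ is free of $z$. By Lemma 3, the rival has the true causal law.

**Step 3: the other case gives the mirror law.** Suppose $u=\phi(\tilde v)$. For fixed $z$, the diffeomorphism $\tilde u\mapsto u$ has Jacobian $D\phi\cdot\operatorname{diag}(\partial_u\tilde v_k)$. Hence $\partial_u\tilde v_k$ never vanishes, and each $\gamma_k$ has a constant nonzero sign.

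Each $\tilde v_k(z_k,\cdot)$ is onto $\mathbb R$. Otherwise $u$ would converge as $\tilde u_k$ tends to one end of the line, which is impossible for a diffeomorphism of $\mathbb R^n$. It follows that $\phi$ is a diffeomorphism.

Complete the coupling by setting $U=h^{-1}(W)$ and $V=v(Z,U)$. Then $(U,V)$ has its true law. Since $U$ and $\tilde V$ determine each other, both $V$ and $\tilde U$ are independent of $\tilde V$. Moreover,

$$
V_k=v_k\big(\tilde g_k(\tilde U_k,\tilde V_k),\,\phi_k(\tilde V)\big).
$$

For each fixed $\tilde v$, the right side is a strictly monotone function of $\tilde U_k$, in the direction given by the sign of $\gamma_k$. For almost every $\tilde v$, it carries the law of $\tilde U_k$ to the law of $V_k$. There is only one continuous map with these two properties, the quantile transform in that direction. Call it $\psi_k$. By continuity,

$$
v_k(z_k,u_k)=\psi_k(\tilde u_k)\qquad\text{at every point of }\mathbb R^{2n}. \tag{S.7}
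$$

Applying $X_k$ gives $\psi_k'=\gamma_k\,\partial_zv_k\ne0$. Differentiating (S.7) in $\tilde u_l$ at fixed $z$, and using $\partial_uv_k=-\partial_zv_k\,\partial_ug_k$, gives

$$
-\partial_ug_k\,\frac{\partial u_k}{\partial\tilde u_l}=\gamma_k\,1(k=l). \tag{S.8}
$$

So $\partial_ug_k$ never vanishes, and $\partial u/\partial\tilde u$ is diagonal. Hence $D\phi$ is diagonal too. With (S.7), this proves statement 1.

Let $d_k=\partial u_k/\partial\tilde u_k\ne0$. Differentiating $h_k(u)=t_k(z,\tilde h_k(\tilde u))$ in $\tilde u_k$ at fixed $z$ gives $d_k\,\partial_kh_k=\partial_xt_k\,\partial_k\tilde h_k$. Combining this with (S.8),

$$
\partial_xt_k\cdot\tilde\kappa_k=-d_k^2\,\kappa_k,
$$

which is statement 2.

Finally, fix an intervention $z$ and evaluate $u$ at $(z,\tilde W)$. By (S.7), $v_k(z_k,u_k)=\psi_k(\tilde U_k)=V_k$. Thus $u_k$ solves $g_k(u_k,V_k)=z_k$, and it is the only solution because $\partial_ug_k\ne0$. Therefore

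$$
\tilde f_k(z,\tilde W_k)=f_k(z,h_k(U^*(z))),
$$

and the rival has the mirror law. ∎

*Proof of Corollary 1.* Consider a rival with a different causal law. Statement 2 contradicts (a). Statement 1 exchanges the absolute Kendall correlations of the two fields, which contradicts (b). The nonvanishing of $\partial_ug_i$ contradicts (c).

If $h$ is the identity, the mirror outcome is $f_i(z,U_i^*(z))$. The variable $U_i^*(z)$ depends on $z$ only through $z_i$, has full support, and equals $U_i$ when $z_i=Z_i$. This gives the last two assertions. ∎

## Supplement D. Results for one spatial network

*Proof of Theorem 3.* Lemmas 2 and 3 apply unchanged. We couple the models by $U_k=t_k(Z,\tilde U_k)$, where the $t_k$ have bounded range.

Fix $i\ne j$ and an edge $e$. Let $\Lambda$ be a finite set containing $i$, $j$ and $e$. Let $\Lambda'\supset\Lambda$ be a finite set containing every $k$ for which $t_k$ involves $z_\Lambda$. Conditioning on $(Z_{\Lambda^c},U_{(\Lambda')^c})$ is then the same as conditioning on $(Z_{\Lambda^c},\tilde U_{(\Lambda')^c})$.

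By independence of $U$ and $V$, the conditional log density of $(Z_\Lambda,U_{\Lambda'})$ is, up to normalization,

$$
\sum_{B\cap\Lambda'\ne\emptyset}\{\Psi_B^U(u)+\Psi_B^V(v(z,u))\}+\sum_{k\in\Lambda'}\log\partial_zv_k(z_k,u_k)+\sum_{e'\cap\Lambda'\ne\emptyset}\theta(u_{e'}),
$$

where $\Psi^U$ denotes the baseline potentials. Let the first two sums play the role of $L_0$ and the last that of $\Theta$. Define $\tilde L$ from the rival's potentials in the same way.

A finite-dimensional change of variables gives (S.3) for almost every value of the conditioning variables. The sum of the $\ell_k$ runs over $\Lambda'$, and the constant depends on the conditioning variables. Applying $X_i$ removes the constant and gives (S.6). Both sides of (S.6) are continuous functions of finitely many coordinates, whose joint law has full support. So (S.6) holds everywhere. Property (S.4) holds as before.

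Step 1 of Supplement C now applies, with $n$ the number of sites in the displayed sums and $a,b$ the endpoints of $e$. There are only countably many choices of $(i,j,e,\Lambda')$, so one null set of $\theta$ serves all rivals. Step 2 applies because each $u_e$ depends on finitely many coordinates.

In Step 3, only the opening argument changes. Suppose $X_iu_k=0$ for all $i$ and $k$. For $i=k$, this reads $\partial_xt_k+\gamma_kD_ku_k=0$, so $\gamma_k$ and $D_ku_k$ never vanish. For $i\ne k$, it reads $\gamma_iD_iu_k=0$, so $D_iu_k=0$. Hence $u_k$ is a strictly monotone function of $\tilde v_k$ alone, and $U$ and $\tilde V$ determine each other. The rest of Step 3 and the proof of Corollary 1 are unchanged. ∎

*Proof of Corollary 2.* Draw a model $m$ from the prior, the complete infinite data $\mathcal D$ from $m$, and a model $m'$ from the posterior given $\mathcal D$. The pairs $(m,\mathcal D)$ and $(m',\mathcal D)$ have the same law. By the law of large numbers or the ergodic theorem, the observable law is almost surely a fixed function of $\mathcal D$. So $m'$ is almost surely a rival of $m$.

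Condition on the components of $m$ that are fixed in the relevant theorem. That theorem, with Corollary 1 in the continuous case, shows that the functional takes the same value at $m$ and $m'$ almost surely. Its posterior given $\mathcal D$ is therefore a point mass at the true value. By martingale convergence, the posteriors given finite samples converge weakly to this point mass almost surely. ∎

## Supplement E. Examples without identifiability

*Proof of Proposition 1.* (a) Let $\Sigma=\Sigma_U+\Sigma_V$ and $P=\Sigma_U\Sigma^{-1}$. The observed law is

$$
Z\sim N(0,\Sigma),\qquad Y\mid Z\sim N(PZ,\,P(I-P)\Sigma).
$$

The matrix $\Sigma^{-1/2}P\Sigma^{1/2}$ is symmetric with eigenvalues in $(0,1)$. For $a>1$, define

$$
P_a=\tfrac12\Big[I-\{I-4a^{-2}P(I-P)\}^{1/2}\Big].
$$

Then $P_a\Sigma$ and $(I-P_a)\Sigma$ are symmetric positive definite, and $a^2P_a(I-P_a)=P(I-P)$. Let $\tilde U$ and $\tilde V$ be independent centered normal vectors with these two covariance matrices. Set

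$$
Z=\tilde U+\tilde V,\qquad\tilde Y(z)=(P-aP_a)z+a\tilde U.
$$

This model has the same observed law, and its confounding is direct and positive. As $a\to\infty$, its effect matrix $P-aP_a$ tends to $P$, which is not diagonal.

(b) Let $F_i(\cdot\mid z_i)$ be the distribution function of $U_i$ given $Z_i=z_i$, and let $G$ be the standard normal distribution function. Put $\tilde U_i=G^{-1}(F_i(U_i\mid Z_i))$. Since the units are independent, $\tilde U$ is standard normal and independent of $Z$. Take $\tilde V=Z$ and

$$
\tilde f_i(z,x)=f_i\big(z,F_i^{-1}(G(x)\mid z_i)\big).
$$

This rival satisfies Assumptions 1 and 2 and is unconfounded.

(c) Take $\tilde U=V$, $\tilde V=U$ and $\tilde h(u)=-Cu$. Then $\tilde Y(Z)=\mu(Z)+C(Z-V)=Y$. ∎
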